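\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Out}{\mathrm{out}}
\newcommand{\In}{\mathrm{in}}

\begin{document}

\title{The Single Sided Genie Bound in Deterministic Relay Networks: When It Is Tight, and a Factor of Two Gap for Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the linear deterministic network in which $K$ users exchange private messages with each other and with the relay that connects them. For three users, the single sided genie bound is known to be the capacity region for all uplink and downlink gains. We show how far this result extends. First, suppose that the users' encoders are linear, with any block length, any use of feedback and an arbitrary relay. Then the worst-case ratio between the bound and the achievable rates is $2-(\log K)^{-1+o(1)}$, so it tends to the factor of two that plain forwarding already guarantees. Second, for unrestricted codes, we characterize the graphs of communicating pairs on which the bound is tight for all gains. They are the graphs in which no cycle has an ear. For reciprocal gains, they are the graphs in which no cycle has two ears with disjoint interiors and different pairs of ends.
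\end{abstract}

\section{Introduction}

The linear deterministic model \cite{adt} replaces a wireless link by a stack of noiseless bit levels, and it has led to exact capacity regions for several networks with one relay. In \cite{pairs}, the cut set bound was shown to be tight when the users communicate in disjoint pairs. In \cite{mokhtar}, a richer traffic pattern called for a stronger converse, the single sided genie bound, which was met by detouring some bits through other users. Bounds of the same kind give the capacity region for three users \cite{ychannel} and for four users \cite{four} with reciprocal channels. In \cite{source}, Zewail, Mohasseb, Nafie and El Gamal proved that for three users the bound remains tight when the channels are not reciprocal and the relay has private messages of its own.

The bound was expected to remain tight in larger networks \cite{four}. Its tightness was asserted in \cite{five} for four non-reciprocal users, and in \cite{cyclic} for the degrees of freedom of a $K$-user MIMO analogue. With equal gains, the downlink alone is an index coding problem \cite{ntz}, for which codes built on cycles are optimal for up to four users and on planar instances \cite{yn}.

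Here we establish two limits on extending \cite{source}. The first concerns the size of the gap. We construct networks in which the bound allows almost twice the rate of plain forwarding, although no code with linear user encoders beats forwarding by more than a factor $1+o(1)$. This class of codes includes the ordering, detour and cyclic schemes of \cite{pairs,mokhtar,ychannel,four,source,five}. The second limit holds for all codes. For every $K$, we find exactly which graphs of communicating pairs make the bound tight for all gains, and which do so for all reciprocal gains. In particular, the numbers of users in \cite{source} and \cite{four} cannot be increased, and Theorem 1 of \cite{five} does not hold as stated.

Our first result borrows an idea from \cite{gap}, which separates the cut bound from the coding capacity of undirected multiple-unicast networks. To bound affine codes, that paper attaches a matrix to each vertex and charges an edge by the rank of the difference. We add a shift along each arc, which lets the argument handle directed cycles, and we use Hankel matrices to keep the number of users small.

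Section \ref{main} gives the model and the two theorems, and Section \ref{ach} proves their achievability parts. Sections \ref{lin} and \ref{conv} contain the converses for linear and for arbitrary codes. Section \ref{ex} works through small examples, and Section \ref{con} concludes.

\section{The Main Result}\label{main}

The users are $1,\dots,K$ and the relay is node $0$. User $i$ has nonnegative integer gains $u_i$ and $d_i$. In each time slot, user $i$ places bits on the uplink levels $1,\dots,u_i$, and the relay observes the modulo-2 sum on each level. The relay then places bits on the downlink levels, and user $i$ observes the levels $1,\dots,d_i$. The gains are \emph{reciprocal} if $u_i=d_i$ for all $i$.

Each node $i$ has an independent uniform message $W_{ij}$ for each other node $j$. A node's signal is a function of its messages and of everything it has received. A rate tuple $R$ belongs to the capacity region $\mathcal C$ if there are codes of length $T\to\infty$, with vanishing average error probability, in which $W_{ij}$ has $TR_{ij}+o(T)$ bits.

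We call a code \emph{linear} if each user's signal is an affine function over $\F_2$ of that user's own message bits. The coefficients may depend in any way on what the user has received, and the relay and the decoders are arbitrary. Let $\mathcal L\subseteq\mathcal C$ be the region achieved by linear codes. Fixing some message bits to suitable values preserves linearity and does not increase the error probability. We may therefore assume that messages of rate zero are absent and that messages of equal rate have equal length.

Regard a message between two users as an arc whose weight is its rate. For a nonempty set $S$ of users, let
\[
\Out(S)=\sum_{i\in S}\sum_{j\ne i}R_{ij},\qquad
\In(S)=\sum_{j\in S}\sum_{i\ne j}R_{ij},
\]
where the inner sums include the relay. A \emph{feedback arc set} of $S$ is a set of arcs that meets every directed cycle inside $S$. Let $\tau(S)$ be the least weight of such a set. Equivalently, $\tau(S)$ is the least weight of the backward arcs in an ordering of $S$.

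Put $u(S)=\max_{i\in S}u_i$ and $d(S)=\max_{i\in S}d_i$. The \emph{single sided genie region} $\mathcal G$ consists of the tuples that satisfy, for all $S$,
\begin{align}
\Out(S)-\tau(S)&\le u(S),\label{gu}\\
\In(S)-\tau(S)&\le d(S).\label{gd}
\end{align}
For $K=3$ this is the region of \cite[Theorem 1]{source}. We recall in Section \ref{genie} why $\mathcal C\subseteq\mathcal G$.

The left sides of (\ref{gu}) and (\ref{gd}) do not decrease when a user is added to $S$, because its outgoing arcs, or its incoming arcs, meet all the new cycles. It therefore suffices to check (\ref{gu}) on the \emph{uplink prefixes} $\{i:u_i\le a\}$ and (\ref{gd}) on the \emph{downlink prefixes} $\{i:d_i\le a\}$.

Let $\Gamma_K$ be the infimum of the numbers $\gamma$ such that $\gamma^{-1}\mathcal G\subseteq\mathcal L$ for every choice of gains of the $K$ users.

\begin{thm}\label{two}
There are absolute constants $c_1,c_2>0$ such that, for all large $K$, the worst-case ratio for linear codes satisfies
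\[
2-\frac{c_1\log\log K}{\log K}\le\Gamma_K\le 2-\frac{c_2}{\log K\log\log K}.
\]
The left inequality already holds when all gains are equal and the relay has no private messages.
\end{thm}

Now let $G$ be a simple graph on the users. A tuple is \emph{supported on} $G$ if $R_{ij}=0$ whenever $i$ and $j$ are nonadjacent users. Rates to and from the relay are unrestricted.

An \emph{ear} of a cycle $C$ in $G$ is a path of at least two edges that has two distinct ends on $C$ and no other vertex on $C$. Two ears are \emph{separate} if they share no inner vertex and have different pairs of ends.

\begin{thm}\label{ears}
Say that the bound is tight on $G$ if every tuple of $\mathcal G$ supported on $G$ lies in $\mathcal C$.
\begin{enumerate}
\item[(a)] The bound is tight on $G$ for all gains if and only if no cycle of $G$ has an ear.
\item[(b)] The bound is tight on $G$ for all reciprocal gains if and only if no cycle of $G$ has two separate ears.
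\end{enumerate}
In both parts, linear codes suffice when the condition holds.
\end{thm}

For the complete graph, the two conditions are $K\le3$ and $K\le4$.

\section{Achievability}\label{ach}

\subsection{The Cyclic Scheme}

We use the cyclic codes of \cite{ychannel,ntz,cyclic}, arranged for unequal gains. A \emph{packing} assigns weights $y_C\ge0$ to the directed cycles of users so that $\sum_{C\ni ij}y_C\le R_{ij}$ for every arc $ij$. Let $y(S)$ be the total weight of the cycles inside $S$. Clearly $y(S)\le\tau(S)$.

\begin{lemm}\label{cyc}
Suppose that a packing satisfies $\Out(S)-y(S)\le u(S)$ on every uplink prefix and $\In(S)-y(S)\le d(S)$ on every downlink prefix. Then $R\in\mathcal L$.
\end{lemm}

\begin{proof}
In a block of $T$ slots, form $\lfloor Ty_C\rfloor$ groups for each cycle $C$, each holding one bit from every arc of $C$. Send a further $\lfloor T(R_{ij}-\sum_{C\ni ij}y_C)\rfloor$ bits of $W_{ij}$ uncoded. An uncoded bit takes one uplink position (a level in a slot), charged to its source, and one downlink position, charged to its destination. A bit to or from the relay needs only one of these.

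Consider a group on $C$ in which user $i$ sends the bit $b_i$. Let $s$ and $s'$ be users of $C$ with the largest uplink and downlink gain, respectively. For each $i\ne s$, users $i$ and $s$ form $b_i\oplus b_s$ on a position reachable by $i$, and we charge it to $i$. The relay then knows all pairwise sums.

For each $j\ne s'$, with predecessor $j^-$ on $C$, the relay sends $b_{j^-}\oplus b_j$ on a position visible to $j$, and we charge it to $j$. User $j$ recovers $b_{j^-}$. User $s'$ sees all these positions, and their sum is its own bit plus the bit it wants.

An uplink prefix $S$ contains $s$ exactly when it contains $C$. Its users are thus charged at most $T(\Out(S)-y(S))\le Tu(S)$ positions. Hence all positions can be allocated by serving the users in order of increasing gain, lowest levels first. The downlink is allocated in the same way and runs one block later. Over many blocks, this delay and the rounding cost no rate.
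\end{proof}

\subsection{Arbitrary Traffic}

An ordering and its reverse show that $\tau(S)$ is at most half the weight inside $S$. So the empty packing, which is plain forwarding, achieves $\frac12\mathcal G$.

To improve on this, we use a theorem of Seymour \cite{seymour} in the weighted form of \cite{enss}, which has also been applied to index coding \cite{casl}. It states that every nonnegatively weighted digraph on at most $K$ vertices has a packing of total weight at least $\eta$ times the least weight of a feedback arc set, where $\eta=\Omega(1/(\log K\log\log K))$ and $\eta\le1$.

Let $R\in\mathcal G$. Call an uplink prefix \emph{critical} if $\tau(S)\ge\Out(S)/4>0$. Put $S_0=\emptyset$, and let $S_1$ be the smallest critical prefix. Let $S_{j+1}$ be the smallest critical prefix with $\Out(S_{j+1})\ge8\,\Out(S_j)$, for as long as one exists.

The arcs inside $S_j$ but not inside $S_{j-1}$ form a digraph whose feedback arc sets weigh at least
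\[
\tau(S_j)-\Out(S_{j-1})\ge\Out(S_j)/8.
\]
These digraphs are arc-disjoint, so we may pack each one separately. Every critical prefix $S$ contains some $S_j$ with $\Out(S)<8\,\Out(S_j)$. Therefore $y(S)\ge\eta\,\Out(S)/64$.

Build a second packing in the same way for the downlink, and let $y$ now be the average of the two. On a critical uplink prefix,
\[
\Out(S)-y(S)\le\Big(1-\frac{\eta}{128}\Big)\Out(S)\le\Big(2-\frac{\eta}{64}\Big)u(S).
\]
On any other uplink prefix, (\ref{gu}) gives $\Out(S)\le\frac43u(S)$. The downlink is symmetric. By Lemma \ref{cyc}, $R/(2-\eta/64)\in\mathcal L$, which proves the right inequality of Theorem \ref{two}.

\subsection{Graphs with Few Ears}

Call a packing \emph{exact} on $S$ if $y(S)=\tau(S)$. By Lemma \ref{cyc}, the ``if'' parts of Theorem \ref{ears} follow once we find a packing that is exact on all prefixes.

First give each two-user cycle the weight $\min(R_{ij},R_{ji})$, and subtract this amount from both rates. Exactly one of the two arcs is backward in any ordering, so $\tau(S)$ drops by the same amount whenever $i,j\in S$. Each edge of $G$ now carries traffic in at most one direction. Orient it that way, or arbitrarily if it carries none. Every cycle lies in one 2-connected block of $G$, and $\tau$ is additive over these blocks, so we may treat them one at a time.

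\subsubsection{Arbitrary gains}
A 2-connected graph that is not a cycle contains three internally disjoint paths between two vertices, and hence a cycle with an ear. In case (a), every 2-connected block is therefore a cycle. If it is directed, give it the weight of its lightest arc. This packing is exact on every set.

\subsubsection{Reciprocal gains}
Here the prefixes form a single chain. The next lemma describes the blocks.

\begin{lemm}\label{struct}
Let $B$ be a 2-connected simple graph in which no cycle has two separate ears. Then $B$ is either a union of internally disjoint paths between two vertices, or a subdivision of $K_4$ in which no two opposite edges are both subdivided.
\end{lemm}

The proof is in the appendix. Call the paths between the two, or four, distinguished vertices \emph{branches}. A branch that is not a directed path lies on no directed cycle. We may set its rates to zero and direct it arbitrarily without changing $\tau$. The \emph{capacity} of a branch is the weight of its lightest arc.

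In the first type of block, let $P(S)$ and $P'(S)$ be the total capacities of the branches inside $S$ in the two directions. Then $\tau(S)\le\min(P(S),P'(S))$. Go through the prefixes in increasing order, each time matching as much unused capacity as possible in one direction with unused capacity in the other. This gives $y(S)=\min(P(S),P'(S))$, so the packing is exact.

In the second type, the branches form a tournament on four vertices. If it is not strongly connected, it has at most one directed cycle, and we proceed as in case (a). Otherwise we can label the vertices so that its directed cycles are
\[
C_1=1231,\qquad C_2=1241,\qquad C_3=12341.
\]
Go through the prefixes in increasing order. Give each newly contained cycle the largest weight that the remaining capacities allow, taking $C_3$ last in a tie. One of the opposite branches $31$ and $24$ is a single edge, so a prefix containing $C_3$ also contains $C_1$ or $C_2$. Thus $C_3$ is never treated first.

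Once a prefix $S$ has been processed, every cycle inside it has a saturated branch. Let $F$ be a minimal set of saturated branches meeting all these cycles. If each cycle of positive weight meets $F$ exactly once, then $F$ has capacity $y(S)$ and the packing is exact on $S$.

Branch $12$ lies on all three cycles, $23$ on $C_1$ and $C_3$, $41$ on $C_2$ and $C_3$, and each other branch on one cycle. By minimality, the only remaining case is $F=\{23,41\}$ with $y_{C_3}>0$. The cycle treated first was then stopped by a branch off $C_3$, so $31$ or $24$ is saturated. Replace $F$ by $\{31,41\}$ or $\{23,24\}$, respectively. The new set meets each cycle exactly once, which finishes case (b).

\section{An Upper Bound for Linear Codes}\label{lin}

This section proves the left inequality of Theorem \ref{two}.

\subsection{The Network}

Let $m\ge8$ be a power of two, and put $q=2m^3$ and $N=2m-1$. The users are the $K=q^N$ vectors $v=(v_0,\dots,v_{N-1})\in\F_q^N$, and all gains equal some $n\ge1$. Let $\sigma v=(v_1,\dots,v_{N-1},v_0)$. For every $v$, every nonzero $c\in\F_q$ and every $\alpha\in\F_q$, draw an arc with label $\alpha$ from $v$ to
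\begin{equation}\label{arc}
w=\sigma v+c\,(1,\alpha,\dots,\alpha^{N-1}).
\end{equation}
Each user has $D=q(q-1)$ outgoing arcs with distinct heads, and there are $M=KD$ arcs in all.

The kernel of $\sigma-I$ has $q$ elements, so at most $qD\le M/m$ arcs are loops. Let $\mathcal A$ be the set of the other arcs. Each arc of $\mathcal A$ carries a message of rate $\rho$, and all other rates are zero.

\begin{lemm}\label{mix}
This tuple lies in $\mathcal G$ when $\rho=2n/\big(M(1+1/m)^2\big)$.
\end{lemm}

\begin{proof}
We use the root-counting estimate behind the small-bias sets of \cite{aghp}. Consider the Cayley graph on $\F_q^N$ generated by the vectors $c(1,\alpha,\dots,\alpha^{N-1})$. Let $\chi$ be a nontrivial additive character of $\F_q$. The nontrivial eigenvalues are
\[
\sum_{\alpha}\sum_{c\ne0}\chi\big(c\,p(\alpha)\big)=q\,(z_p-1),
\]
where $p$ is a nonzero polynomial of degree less than $N$ and $z_p$ is its number of roots in $\F_q$. Their absolute values are at most $q(N-2)\le D/m^2$.

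Let $X$ and $X'$ be sets of $K/m$ users. The expander mixing lemma, applied to $\sigma X$ and $X'$, shows that at most $M(m^{-2}+m^{-3})$ arcs go from $X$ to $X'$.

Split any ordering of the users into $m$ consecutive parts of equal size. A forward arc stays in its part or goes to a later one. The number of forward arcs is therefore at most
\[
\frac{m(m+1)}2\,M\big(m^{-2}+m^{-3}\big)=\frac M2\Big(1+\frac1m\Big)^2.
\]
This gives (\ref{gu}) and (\ref{gd}) for the set of all users, which is the only prefix.
\end{proof}

\subsection{What the Relay Can Leave Undecoded}

A code improves on forwarding only to the extent that the relay remains uncertain about the messages. The next lemma limits this uncertainty for every message length $b$.

\begin{lemm}\label{kernel}
Let $\mathcal N$ be a subspace of $(\F_2^b)^{\mathcal A}$. Suppose that, for every user $w$, each vector of $\mathcal N$ that vanishes on all arcs leaving $w$ also vanishes on all arcs entering $w$. Then $\dim\mathcal N\le3bM/m$.
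\end{lemm}

\begin{proof}
The hypothesis says that, on $\mathcal N$, the coordinates entering $w$ are linear functions of those leaving $w$. The same relations hold on the $\F_q$-span $\mathcal N'$ of $\mathcal N$, which has the same dimension.

Consider the tuples $(f_0,\dots,f_{m-1})$ of vectors of $\mathcal N'$. They form a space of dimension $m\dim\mathcal N$. Write $f_{i,e}\in\F_q^b$ for the part of $f_i$ on the arc $e$. For an arc $e$ with tail $v$ and label $\alpha$, define
\[
s^{(j)}_e=\sum_{i=0}^{m-1}v_{i+j}\,f_{i,e},\qquad 0\le j\le m-1,
\]
and impose the conditions
\begin{equation}\label{cond}
\sum_{i=0}^{m-1}\alpha^if_{i,e}=0,\qquad s^{(0)}_e=0.
\end{equation}
Over all arcs, these are at most $2bM$ linear equations.

We claim that (\ref{cond}) forces $s^{(j)}=0$ for every $j\le m-1$. Suppose that $s^{(j)}=0$ on all arcs, with $j\le m-2$. Fix a user $w$, and put
\[
g=\sum_{i=0}^{m-1}w_{i+j}f_i\in\mathcal N'.
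\]
On each arc $e$ leaving $w$ we have $g_e=s_e^{(j)}=0$. Hence $g$ also vanishes on each arc $e$ entering $w$. Let this arc come from $v$ as in (\ref{arc}). Since $i+j\le N-2$, we have $w_{i+j}=v_{i+j+1}+c\alpha^{i+j}$, and so
\[
0=g_e=s^{(j+1)}_e+c\alpha^j\sum_{i=0}^{m-1}\alpha^if_{i,e}=s^{(j+1)}_e.
\]
Every arc enters some user, so the claim follows by induction.

Let $H_v=(v_{i+j})_{0\le i,j<m}$ be the Hankel matrix of $v$. By the claim, for each arc $e$ leaving $v$, each of the $b$ coordinate sequences of $(f_{0,e},\dots,f_{m-1,e})$ lies in $\ker H_v$. Counting the dimension of the solution space of (\ref{cond}) gives
\begin{equation}\label{count}
m\dim\mathcal N-2bM\le bD\sum_v\dim\ker H_v.
\end{equation}

Fix a nonzero $z\in\F_q^m$ whose last nonzero entry is $z_k$. Entry $j$ of $H_vz$ equals $z_kv_{k+j}$ plus terms in earlier coordinates of $v$. Thus $v\mapsto H_vz$ is onto, and $H_vz=0$ for a fraction $q^{-m}$ of the users. The average of $|\ker H_v|-1$ is therefore less than one, and so is the average of $\dim\ker H_v$. The right side of (\ref{count}) is at most $bM$, which proves the lemma.
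\end{proof}

\subsection{The Rate of a Linear Code}

Take a linear code of length $T$ with $b$ bits per message and error probability below $1/4$. Fix a sequence $\omega$ that the relay can receive. It determines the relay's transmissions, and hence all coefficients used by the users. By induction on the slot, the message tuples that produce $\omega$ are exactly the solutions of the resulting affine equations. They form a coset of a subspace $\mathcal N_\omega$.

Suppose that some $x\in\mathcal N_\omega$ vanishes on the arcs leaving a user $w$ but not on the arcs entering it. Two tuples $W$ and $W+x$ of the coset then look identical to $w$ but require different outputs. So the code errs on at least half of this coset.

Consequently, the cosets that satisfy the hypothesis of Lemma \ref{kernel} contain at least half of all message tuples. There are at most $2^{nT}$ cosets, so
\[
nT+\frac{3bM}m\ge b|\mathcal A|-1\ge bM\Big(1-\frac1m\Big)-1.
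\]
Every rate achieved by linear codes therefore satisfies
\begin{equation}\label{linrate}
\rho\le\frac{n}{M(1-4/m)},
\end{equation}
while plain forwarding already achieves $n/M$. Comparing (\ref{linrate}) with Lemma \ref{mix}, we obtain
\[
\Gamma_K\ge\frac{2(1-4/m)}{(1+1/m)^2}\ge2-\frac{12}m.
\]

For general $K$, take the largest power of two $m$ with $(2m^3)^{2m-1}\le K$, and give the extra users no messages. The argument is unchanged, and $m=\Omega(\log K/\log\log K)$. This completes the proof of Theorem \ref{two}.

\section{Upper Bounds for Arbitrary Codes}\label{conv}

Fix a sequence of codes that achieves $R$. We say that $X$ \emph{determines} $X'$ if $H(X'|X)=o(T)$. By Fano's inequality, a node's received sequence and outgoing messages determine its incoming messages.

Let $Y$ be the sequence received by the relay. Let $Z_S$ be the sequence received by a user of $S$ with the largest downlink gain. It contains the sequences of all users of $S$. Let $E_S$ be the set of messages that originate outside $S$. Then
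\begin{equation}\label{basic}
H(Z_S)\le Td(S),\qquad H(Y|E_S)\le Tu(S).
\end{equation}
The second inequality holds because $E_S$ and the past of $Y$ fix the current signals of all users outside $S$.

\subsection{The Single Sided Genie}\label{genie}

The argument of \cite{mokhtar,source} rests on the following fact.

\smallskip\noindent
(P) \emph{If $F$ is a feedback arc set of $S$, then $Z_S$, the messages in $F$ and the messages from $S$ to nodes outside $S$ determine all messages addressed to $S$.}
\smallskip

To see this, order $S$ so that every arc inside $S$ and not in $F$ points to an earlier user, and run the decoders in that order.

Revealing $F$ and all messages not addressed to $S$ now gives (\ref{gd}). For the uplink, $Y$ and $E_S$ fix all received sequences, so they determine the messages addressed to nodes outside $S$. Together with $F$ they determine all messages by (P), which gives (\ref{gu}).

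\subsection{A Cycle That Meets the Bound}

In the rest of this section the relay has no private messages. The next lemma shows that a cycle meeting (\ref{gd}) with equality can be decoded without the messages that leave it.

\begin{lemm}\label{rigid}
Suppose that the messages with both ends in $S$ form one directed cycle $C$ through all of $S$, and that $d(S)=\In(S)-1$. If $a$ and $a'$ are messages of rate one on $C$, then $(Z_S,a)$ determines $a'$.
\end{lemm}

\begin{proof}
Assume that $a\ne a'$, and write $Z=Z_S$. Let $J$ be the set of messages not addressed to $S$. By (P), $(Z,a',J)$ determines all messages. By (\ref{basic}), the separate entropies of $Z$, $a'$ and the members of $J$ add up to at most the entropy of all messages plus $o(T)$. Hence, for every $B\subseteq J$,
\begin{equation}\label{indep}
I(B;Z,a',J\setminus B)=o(T).
\end{equation}

Let $U$ be the set of users on $C$ from the head of $a'$ to the tail of $a$. Let $B$ be the set of messages from $U$ to users outside $S$. Running the decoders of $U$ backward along $C$ shows that $(Z,a,B)$ determines $a'$. Running those of $S\setminus U$ shows that $(Z,a',J\setminus B)$ determines $a$.

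The latter fact and (\ref{indep}) give $I(B;Z,a,a')=o(T)$. Therefore
\[
H(a'|Z,a)=H(a'|Z,a,B)+I(a';B|Z,a)=o(T).\qedhere
\]
\end{proof}

We now prove the ``only if'' parts of Theorem \ref{ears}. Rates that are not mentioned are zero, and $\Lambda$ denotes the sum of all rates.

\subsection{For Non-Reciprocal Gains}

A cycle with an ear consists of three internally disjoint paths $P_0,P_1,P_2$ between two users. Since $G$ is simple, we may assume that $P_1$ and $P_2$ have inner vertices. Direct $P_0$ one way and $P_1,P_2$ the other way, and give every arc rate one. Let $S_k$ be the vertex set of the directed cycle $C_k=P_0\cup P_k$. Set
\begin{align*}
u_i&=\Out(S_1)-1&&(i\in S_1),\\
d_i&=\In(S_2)-1&&(i\in S_2),
\end{align*}
and let all other gains equal $\Lambda$. Since $\tau(S_1)=\tau(S_2)=1$, the tuple lies in $\mathcal G$.

Suppose that it is achievable. The set $E_{S_1}$ contains a message of $C_2$, and $Z_{S_2}$ is a function of $Y$. By Lemma \ref{rigid}, $(Y,E_{S_1})$ determines all messages of $C_2$. These form a feedback arc set of the whole network, so by (P) the pair determines every message. Then (\ref{basic}) gives $\Out(S_1)\le u(S_1)=\Out(S_1)-1$, a contradiction.

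\subsection{For Reciprocal Gains}

Let $C$ be a cycle with vertex set $S$ and separate ears $P_1,P_2$. Choose a segment $Q_k$ of $C$ between the ends of $P_k$. Unless the ears have four distinct ends that alternate around $C$, choose $Q_1$ and $Q_2$ with no common edge. If the ends do alternate, $Q_1\cap Q_2$ is a segment joining an end of $P_1$ to an end of $P_2$.

Direct $C$ cyclically, and direct $P_k$ so that it closes a directed cycle with $Q_k$. Give rate two to the arcs common to $Q_1$ and $Q_2$, and rate one to the other arcs of $C$, $P_1$ and $P_2$. Set
\[
u_i=d_i=\begin{cases}\In(S)-1,&i\in S,\\ \Lambda-2,&i\notin S.\end{cases}
\]
We have $\Out(S)=\In(S)\le\Lambda-2$ and $\tau(S)=1$. The two cycles $P_k\cup Q_k$ form a packing of weight two, so $\tau\ge2$ for the set of all users. Hence the tuple lies in $\mathcal G$.

Suppose that it is achievable. Let $Z$ be the sequence received by a user outside $S$, and let $a$ be a message of rate one on $C$. By Lemma \ref{rigid}, $(Z,a)$ determines every message of rate one on $C$. The remaining arcs are those of $P_1$, $P_2$ and $Q_1\cap Q_2$, and they form a forest. By (P), $(Z,a)$ determines every message. Thus $\Lambda\le(\Lambda-2)+1$, a contradiction. This completes the proof of Theorem \ref{ears}.

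\section{Numerical Examples}\label{ex}

Take four users with
\[
R_{12}=R_{23}=R_{31}=R_{24}=R_{41}=1
\]
and all other rates zero. With the reciprocal gains $(3,3,3,4)$, Lemma \ref{cyc} achieves this tuple by coding on the cycle $1231$.

Now take the uplink gains $(3,3,3,5)$ and the downlink gains $(3,3,5,3)$. The tuple still lies in $\mathcal G$, which is the region stated in \cite[Theorem 1]{five}. However, Lemma \ref{rigid} applies to the cycle $1241$, so $Y$ and $W_{41}$ determine $W_{12}$, and then all five messages. Given $W_{41}$, the relay would learn four bits per slot from three levels. The tuple is therefore not achievable.

For a reciprocal example, add a fifth user with $R_{35}=R_{52}=1$, and take the gains $(4,4,4,5,5)$. Users $4$ and $5$ lie on separate ears of the cycle $1231$, and the tuple lies in $\mathcal G$ but not in $\mathcal C$.

\section{Conclusions}\label{con}

The capacity theorem of \cite{source} extends, for all gains and any number of users, exactly to the graphs in which no cycle has an ear. Reciprocity enlarges this class to the graphs in which no cycle has two separate ears. For general traffic the single sided genie bound is always within a factor of two of the capacity region. For linear codes no smaller constant works for all $K$, and we determined the speed of approach to two up to powers of $\log\log K$. Lemma \ref{kernel} uses linearity in an essential way, and we do not know whether the ratio also tends to two for nonlinear user encoders.

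\section*{Appendix}

We prove Lemma \ref{struct}. We use the standard fact that every proper 2-connected subgraph $H$ of $B$ has an \emph{$H$-path}. This is a path of $B$ with distinct ends in $H$ and with no inner vertex or edge in $H$.

\subsubsection*{1) Any two cycles share at least two vertices}
Suppose that $C$ and $C'$ share at most one. If they are disjoint, Menger's theorem gives two disjoint paths linking them. If they share a vertex $x$, take $x$ as one link, and a shortest path from $C-x$ to $C'-x$ in $B-x$ as the other.

The links cut each of $C$ and $C'$ into two segments, one of which has at least two edges. These two long segments are separate ears of the cycle formed by the links and the other two segments. This contradicts the hypothesis.

\subsubsection*{2) $B$ contains a subdivision $H$ of $K_4$}
In any such subdivision, two opposite edges cannot both be subdivided, since they would be separate ears of the cycle formed by the other four. It remains to show that $B=H$. Otherwise, let $P$ be an $H$-path.

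If both ends of $P$ lie on one branch, say $12$, then $P$ closes a cycle with part of that branch. This cycle meets the cycle through the branch vertices $1,3,4$ in at most one vertex, contrary to step 1.

In the other cases, $H\cup P$ is a subdivision of one of three graphs:
\begin{itemize}
\item the wheel with four spokes, if one end of $P$ is a branch vertex;
\item the triangular prism, if the ends are inside adjacent branches;
\item $K_{3,3}$, if the ends are inside opposite branches.
\end{itemize}
The first two contain two cycles with at most one common vertex. Deleting an edge from $K_{3,3}$ leaves $K_4$ with two opposite edges subdivided. All three cases are thus impossible.

\subsubsection*{3) $B$ contains no subdivision of $K_4$}
A cycle is of the first type in the lemma, so assume that $B$ is not a cycle. Let $H$ be a maximal subgraph made of at least three internally disjoint paths between two vertices $x$ and $x'$. If $B\ne H$, let $P$ be an $H$-path. By maximality, its pair of ends is not $\{x,x'\}$.

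If the ends lie inside two different paths of $H$, we obtain a subdivision of $K_4$. Otherwise they lie on one path, and $P$ closes a cycle with part of it. This cycle has at most one vertex in common with a cycle formed by two other paths, contrary to step 1. Hence $B=H$. \qed

\end{document}
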